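\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Csh}{\mathbf{C}^{\mathrm{sh}}}
\newcommand{\Clo}{\mathbf{C}^{\mathrm{lo}}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bev}{\beta^{\mathrm{ev}}}
\newcommand{\bod}{\beta^{\mathrm{odd}}}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Independent Neurons Can Scatter:\\ \bigskip
Interacting Neural Network Quantum Field Theories in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite-width network whose neurons are independent, with a law that may depend on the width, defines an infinitely divisible random field. Such fields have been expected either to violate reflection positivity or to have a trivial $S$-matrix. We show that this expectation fails in two dimensions. We construct infinitely divisible Euclidean fields that satisfy the Osterwalder-Schrader axioms, have a mass gap, and contain a particle that scatters. For any sufficiently weakly coupled $P(\phi)_2$ theory, the scattering amplitudes can be brought arbitrarily close to those of that theory. The network output is not the $P(\phi)_2$ field itself. It is a composite field that creates the particle along with some free ones, and its scattering states are weak Haag-Ruelle limits. The neurons are built from finite families of random paths, with a density that is affine in a set of connected correlators. Positivity of this density follows from a pointwise bound, valid at all orders, of these correlators by the one-loop diagrams of a free field.
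\end{abstract}

\tableofcontents\newpage

\section{Introduction}

A neural network with random parameters is a random function, and so defines a Euclidean field theory. This is the starting point of neural network field theory (NN-FT) \cite{HMS,Hal}. Much of its appeal comes from independence: when the neurons are independent, a field configuration is produced by drawing them one at a time and adding them up. Independence is also what drives the central limit theorem, and hence what makes the usual infinite-width theories free. Two questions follow:
\begin{itemize}
\item Can a network of independent neurons define a \emph{quantum} field theory (QFT) in which particles scatter?
\item If so, how is the density of its neurons related to the interaction?
\end{itemize}
Demirtas, Halverson, Maiti, Schwartz and Stoner \cite{DHMSS} obtained a $\phi^4$ interaction at infinite width by correlating the neurons, and asked whether this breaking of independence was inevitable. We show that, for scattering in two dimensions, it is not.

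\subsection{Independent Neurons at Infinite Width}

As in \cite{Hal,DHMSS}, a network of width $N$ is a field
\begin{equation}\label{eq:net}
\phi_N=\frac1{\sqrt N}\sum_{i=1}^N h_i ,
\end{equation}
and the $h_i$ are its neurons. Suppose that they are i.i.d. If they are centered and have a fixed law of finite variance, the limit is Gaussian. If their law may depend on $N$, the possible limits are the \emph{infinitely divisible} fields, those that can be written as \eqref{eq:net} for every $N$. The basic non-Gaussian examples are Poisson sums, with
\begin{equation}\label{eq:LK}
\log\bE\, e^{\phi(J)}=\int\big(e^{\ell(J)}-1-\ell(J)\big)\,d\nu(\ell).
\end{equation}
The L\'evy measure $\nu$ is the density of neurons, and it must be positive. This is a strong constraint. It makes $G^{(4)}_c(J,J,J,J)=\int\ell(J)^4d\nu$ positive, which is the opposite of the sign that the Lebowitz inequality gives for the $\phi^4$ field.

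\bigskip
\noindent\emph{Example: the Square of a Gaussian}

For a standard Gaussian variable $\chi$ and $J<1$,
\[
\log \bE\, e^{J\chi^2/2}=\int_0^\infty (e^{Jt}-1)\,\frac{e^{-t}\,dt}{2t},
\]
so $\chi^2$ is infinitely divisible. In the same way, the Wick square of a two-dimensional free field is a Poisson sum of occupation measures of Brownian loops \cite{Sym,LeJan}. It is reflection positive and non-Gaussian, but its particles are free. Our networks are deformations of this example.

\subsection{Obstructions and Related Work}

\noindent\textbf{Interactions in NN-FT.} The $\phi^4$ construction of \cite{DHMSS} inserts $e^{-S_{\rm int}}$ into the parameter density. Frank \cite{Frank} has given a rigorous network construction of $\phi^4_2$ in finite volume. Ferko, Halverson and Mutchler \cite{FHM} represent every measure on distributions by some architecture, using a Borel isomorphism. That argument does not give the form \eqref{eq:net} with independent neurons. Systematic constructions of reflection positive architectures in $d\ge2$ are listed as an open problem in \cite{FHM,HalLec}. Obstructions at finite width are found in \cite{Harvey,FM}. In particular, Harvey \cite{Harvey} excludes non-constant Euclidean invariant fields that are mean-square continuous with finite variance at a point. Our fields are distributions, so that theorem does not apply to them.

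\bigskip
\noindent\textbf{Infinitely divisible fields.} Smeared L\'evy white noises, which include the smeared architectures of \cite{DHMSS}, were studied by Albeverio, Gottschalk and Wu. Models of this type can scatter, but in an indefinite metric \cite{AGW}. For the scalar models in $d\geq 3$ treated in \cite{AG}, positivity forces the noise to be Gaussian. Reflection positivity of loop occupation fields is studied in \cite{LeJanRP}.

Klauder \cite{Klauder}, citing an argument of Buchholz and Yngvason, states that an infinitely divisible Euclidean field has $S=1$. The argument applies the Schwarz inequality to truncated \emph{Wightman} functions. That step is justified when the neurons are themselves reflection positive for every $N$. Our theorem shows that divisibility of the Euclidean measure does not suffice.

\bigskip
\noindent\textbf{Methods.} Repairing a signed L\'evy measure by adding an independent infinitely divisible variable is classical in finite dimensions; see \cite{LPS}. Our expansion belongs to the family introduced by Glimm, Jaffe and Spencer \cite{GJS}, and the counting of lines across a cut in Section \ref{sec:shell} is an idea of Spencer \cite{Spencer}. The new ingredients are the choice of model and the cycle bound, Lemma \ref{lem:cycle}.

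\subsection{Main Result and Organization}

By $\lambda P(\phi)_2$ we mean the infinite-volume theory of bare mass one and interaction $\lambda\wick{P(\phi)}$, constructed at small $\lambda$ in \cite{GJS}.

\begin{theorem}\label{thm:main}
Let $P$ be a real polynomial of even degree at least four, with positive leading coefficient. There is $\lambda_0>0$ such that for each $0<\lambda<\lambda_0$ there are $g_0>0$ and random tempered distributions $\Phi=\Phi_g$ on $\bR^2$, $0<g<g_0$, with the following properties.
\begin{enumerate}
\item[(i)] For every $N$, $\Phi$ has the law of \eqref{eq:net} with i.i.d.\ Euclidean invariant random distributions $h_i$. Moreover, $\Phi-\bE\Phi$ is the limit, in finite-dimensional distributions, of networks $\phi_N-\bE\phi_N$ whose i.i.d.\ neurons are finite sums of Gaussian bumps. In both statements the neuron law depends on $N$.
\item[(ii)] The law of $\Phi$ is Euclidean invariant and reflection positive. Its correlators satisfy the Osterwalder-Schrader axioms, including the growth condition. The resulting Wightman theory has a unique vacuum and a mass gap.
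\item[(iii)] The field $\Phi$ creates a particle of mass $m_g$. For wave packets with disjoint velocities, the Haag-Ruelle approximants built from $\Phi$ converge weakly to incoming and outgoing states with Fock scalar products. As $g\to0$, the mass $m_g$ and every amplitude between such states converge to those of $\lambda P(\phi)_2$. For $P(\phi)=\phi^4$, the $S$-matrix of $\Phi$ is not the identity.
\end{enumerate}
\end{theorem}

The proof has three parts:
\begin{itemize}
\item \textbf{A Probe Field.} In Section \ref{sec:model} we couple the $P(\phi)_2$ field weakly to auxiliary fields, the last of which is a probe $\chi$. Reflection positivity comes from the locality of this action.
\item \textbf{Neuron Densities.} In Section \ref{sec:neurons} we show that $\wick{\chi^2}$ has a signed L\'evy measure, and that a single free field dominates its negative part.
\item \textbf{Scattering.} In Section \ref{sec:scatter} we show that the $P(\phi)_2$ particle survives the coupling and that the network creates it.
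\end{itemize}

\section{The Probe Model and Its Graph Expansion}\label{sec:model}

This section constructs a local theory that contains the probe. The steps are:
\begin{itemize}
\item \textbf{The Action.} Section \ref{sec:action} defines the model with a volume cutoff.
\item \textbf{Complex Covariances.} Section \ref{sec:exp} shows that its free energy is analytic under small changes of the covariance. All later estimates are derived from this fact.
\item \textbf{Infinite Volume.} Section \ref{sec:vol} removes the cutoff and checks the axioms.
\end{itemize}
We write $C_s=(-\nabla^2+s)^{-1}$. The letter $c$ denotes constants that may change from line to line. They do not depend on the scale $R$ introduced below, unless written $c_R$.

\subsection{The Action}\label{sec:action}

Let $\varphi=(\sigma,\chi,\xi,\psi)$ be the free field on $\bR^2$ with action
\begin{equation}\label{eq:S0}
S_0=\frac12\int d^2x\,\Big[|\nabla\varphi|^2+\sigma^2+10(\chi^2+\xi^2+\psi^2)-2a\chi\xi-2\xi\psi\Big],\qquad 0\le a\le1 .
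\end{equation}
Its covariance is $\bC$ and its expectation is $\bE_0$. We call $\sigma$ \emph{even} and $\chi,\xi,\psi$ \emph{odd}. The squared masses in the odd sector are $10$ and $10\pm\sqrt{1+a^2}$, so they exceed $8$. For a smooth compactly supported cutoff $0\le\eta\le1$, the interaction is
\begin{equation}\label{eq:V}
V=\int d^2x\ \eta\ \wick{\lambda P(\sigma)+g(\psi^4+\sigma\psi^2)},\qquad 0\le g\le\lambda\le1 .
\end{equation}
The Wick constants in $V$ are always those of $a=0$. The action is invariant under the simultaneous sign change of the odd fields. At $g=0$, $\sigma$ decouples and is the cutoff $\lambda P(\phi)_2$ field. Our observable is
\[
A=\tfrac12\wick{\chi^2},
\]
Wick ordered with respect to $\bE_0$.

Tile the plane by unit cells $\Delta$ centered on $\mathbb Z^2$, with sup-distance $|\Delta-\Delta'|$. For a set $X$ of cells, $X^+$ is the set of cells within distance one of $X$. Fix a smooth partition of unity $\theta_\Delta$, consisting of translates of one function, with $\theta_\Delta$ supported in $\Delta^+$. Let $V_\Delta$ be the part of \eqref{eq:V} in $\Delta$.

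With an ultraviolet cutoff and Wick constants at most $w$, the integrand of $V$ is at least $-c(1+w)^{\deg P/2}$. Indeed $\wick{\psi^4+\sigma\psi^2}\ge -c(\sigma^2+w^2)$, and $P$ absorbs the term $\sigma^2$. Nelson's estimate \cite[Ch.~8]{GJ} therefore gives, for every $q<\infty$,
\begin{equation}\label{eq:nelson}
\|e^{-V_\Delta}\|_{L^q}\le c_q,\qquad \|e^{-V_\Delta}-1\|_{L^q}\le c_q\lambda ,
\end{equation}
uniformly in $a,g,\eta$. In particular, $e^{-V_\Delta}$ is a smooth $L^q$-valued function of $g\in[0,\lambda]$.

\subsection{Analyticity in the Covariance}\label{sec:exp}

Let $R$ be a large integer. Let $\vartheta$ be smooth and radial, equal to $1$ for $|x|\le\frac14$ and to $0$ for $|x|\ge\frac12$. Split
\[
\bC=\Csh+\Clo,\qquad \Csh(x)=\vartheta(x/R)\,\bC(x).
\]
The kernel $\Clo$ is smooth, and its derivatives have $L^1$ norms exponentially small in $R$. Hence $\Csh\ge\frac12\bC$ for large $R$. Under the Gaussian measure with covariance $\Csh$, sets of cells at distance greater than $R$ are independent, and the law in a single cell is that of $\bE_0$.

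Consider complex random variables $f_\Delta$, finitely many of them nonzero, such that $f_\Delta$ depends only on the field in $\Delta$ and is invariant under the sign change. Let $\|f\|$ be the supremum of their $L^{4(R+1)^2}$ norms. For a finite set $Y$ of cells, put
\[
K(Y,\zeta)=\bE_{\Csh}\prod_{\Delta\in Y}f_\Delta(\varphi+\zeta).
\]
H\"older's inequality over the $(R+1)^2$ sublattices of spacing $R+1$ bounds the $L^4$ norm of $\prod_Y f_\Delta$ by $\|f\|^{|Y|}$. By the Cameron-Martin formula, $K$ extends to an entire function of complex $\zeta$ in the Sobolev space $H^1$, and
\begin{equation}\label{eq:K}
|K(Y,\zeta)|\le\|f\|^{|Y|}\,e^{c\|\zeta\|_{H^1}^2}.
\end{equation}
It depends only on the restriction of $\zeta$ to $Y$, and is even in the odd components of $\zeta$. It factorizes over the \emph{$R$-components} of $Y$, the components for the adjacency $|\Delta-\Delta'|\le R$.

We describe changes of covariance by lines. A \emph{line} $e$ is a pair of real functions $u_e,v_e$ of $H^1$ norm at most one, called its legs, supported in $\Delta^+$ and $\Delta'^+$ for two specified cells. These cells are its ends, and $|e|=|\Delta-\Delta'|$. Each line is either \emph{even}, with both legs along $\sigma$, or \emph{odd}, with both legs in the odd sector. Complex coefficients $b_e$ define a kernel
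\begin{equation}\label{eq:lines}
\sum_e b_e\,(u_e\otimes v_e+v_e\otimes u_e).
\end{equation}
The sum may also be an integral. Let $\bev(\Delta,\Delta')$ and $\bod(\Delta,\Delta')$ be the sums of $|b_e|$ over the even and the odd lines from $\Delta$ to $\Delta'$, with each line counted in both orientations.

Expanding $\theta_\Delta(x)\Clo(x-y)\theta_{\Delta'}(y)$ in a Fourier series writes $\Clo$ in the form \eqref{eq:lines}. We call these lines the \emph{background}. They satisfy
\begin{equation}\label{eq:bg}
|e|\ge R/8,\qquad \bev(\Delta,\Delta')\le c\,e^{-|\Delta-\Delta'|},\qquad \bod(\Delta,\Delta')\le c\,e^{-2|\Delta-\Delta'|}.
\end{equation}

Writing $\partial_u$ for the derivative in $\zeta$ along $u$, define
\begin{equation}\label{eq:Z}
Z(f,b,\zeta)=\sum_Y\exp\Big(\sum_e b_e\,\partial_{u_e}\partial_{v_e}\Big)K(Y,\zeta).
\end{equation}

\begin{lemma}\label{lem:conv}
For $R$ large there is $\varepsilon>0$ with the following property. Put $\delta=R^{-3}$, and call $(f,b,\zeta)$ admissible if $\zeta$ is along $\sigma$ and
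\[
\|f\|\le\varepsilon,\qquad \sup_\Delta\sum_{\Delta'}\bev(\Delta,\Delta')\le\delta,\qquad
\|\bod\|_{\ell^2\to\ell^2}\le\delta,\qquad \sup_\Delta\|\theta_\Delta\zeta\|_{H^1}\le1 .
\]
For admissible data, $Z=e^W$ with $W=\sum_UW_U$, a sum over finite sets of cells. The term $W_U$ is analytic. It depends only on $f$ and $\zeta$ in $U$, and on the lines with both ends in $U^+$. There are numbers $\overline W_U$, independent of $f$ and $\zeta$, such that
\[
|W_U|\le\overline W_U,\qquad \sum_{U\ni\Delta}\overline W_U\le1\quad\text{for every }\Delta .
\]
\end{lemma}

The proof is in Appendix \ref{app}. Note that odd lines need only be small in operator norm, which is weaker than having small row sums. This is what will give the correct factorials in Section \ref{sec:cycle}. From now on $R$ is fixed and large.

For real admissible $b$ and $\zeta$, $Z$ is the expectation of $\prod_\Delta(1+f_\Delta(\varphi+\zeta))$ when \eqref{eq:lines} is added to the covariance $\Csh$. To see this for a fixed $Y$, keep only the lines with ends in $Y^+$. Relative to $\Csh$ they form a trace class perturbation of norm at most $c\delta<1$. The Radon-Nikodym derivative is then in $L^2$, and its Wiener chaos expansion is the exponential series in \eqref{eq:Z}.

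\bigskip
\noindent\textbf{Graphs.} At $b=0$, as a formal series in $f$, the logarithm of $Z$ is a sum of terms $W^0_X(\zeta)$ over nonempty $R$-connected sets $X$. Here $\zeta$ may have odd components. Each $W_X^0$ depends only on $\zeta$ in $X$ and is even in the odd components, and each of its monomials contains every $f_\Delta$ with $\Delta\in X$. By the linked cluster theorem, the Taylor series of $W$ in $(f,b)$ is a sum of connected graphs whose vertices are derivatives of the $W_X^0$. Thus:
\begin{itemize}
\item a vertex $X$ has order at least $|X|$ in $f$;
\item its legs have their ends in $X^+$, and the number of its odd legs is even.
\end{itemize}
We use graphs only to find orders of vanishing, and never estimate them individually. For this purpose we introduce the deformation
\begin{equation}\label{eq:tau}
f\to\tau f,\qquad b_e\to\tau^{\lceil |e|/R\rceil}\,b_e\ \text{ for background lines},\qquad |\tau|\le2 .
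\end{equation}
By \eqref{eq:bg}, the deformed background has row sums at most $\delta/2$. A graph of order $k$ in $\tau$ satisfies
\begin{equation}\label{eq:length}
R\sum_{\text{vertices}}|X|+\sum_{\text{background lines}}|e|\le Rk .
\end{equation}

\subsection{Infinite Volume}\label{sec:vol}

Introduce bounded, compactly supported sources $\alpha=(\alpha_\sigma,\alpha_A)$ by taking
\begin{equation}\label{eq:f}
f_\Delta=(1+v_\Delta)\,e^{\sigma(\alpha_\sigma1_\Delta)+A(\alpha_A1_\Delta)}-1,\qquad v_\Delta=e^{-V_\Delta}-1 .
\end{equation}
We have $\|f\|\le e^{-3R-3}\varepsilon$ whenever $\sup|\alpha|$ is small and all $v_\Delta$ lie in a small ball of $L^{8(R+1)^2}$. By \eqref{eq:nelson}, we may choose $\lambda_0$ so that the actual $v_\Delta$ lie in the ball of half that radius. With the background lines and $\zeta=0$, the cumulant generating functional of $(\sigma,A)$ in the measure proportional to $e^{-V}d\bE_0$ is $W(\alpha)-W(0)$. We write $\eta\to1$ when $\eta$ equals one on balls that exhaust the plane.

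\begin{proposition}\label{prop:os}
As $\eta\to1$, the law and the moments of $(\sigma,A)$ converge. The limit is Euclidean invariant and reflection positive, and satisfies the Osterwalder-Schrader axioms with a mass gap. Its moments are continuous in $g\in[0,\lambda]$, and the constants in the growth condition do not depend on $g$.
\end{proposition}

\begin{proof}
Each $W_U$ is eventually independent of $\eta$, so $W(\alpha)-W(0)$ converges by domination. The limit is the same for every sequence of cutoffs, and is therefore Euclidean invariant. Reflection positivity holds for reflection symmetric $\eta$, because $\bE_0$ is reflection positive and $V$ is the sum of a half-space term and its mirror image. It passes to the limit.

Only sets $U\ni\Delta$ depend on $\alpha1_\Delta$. Cauchy's estimate therefore gives $|W(\alpha)-W(0)|\le c_R\|\alpha\|$ for small $\|\alpha\|:=\sum_\Delta\sup_\Delta|\alpha|$. This is a continuous norm on Schwartz space. Hence the laws converge, and the $n$th moments are bounded by $c_R^n\,n!\prod_i\|\alpha_i\|$. This is the growth condition E0$''$ of \cite{OS}. Continuity in $g$ follows from analyticity in $v$.

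Finally, consider a cumulant with sources in single cells, two of them at distance $r$. By \eqref{eq:length}, its deformation \eqref{eq:tau} vanishes to order at least $r/(cR)$ at $\tau=0$. The Schwarz lemma gives decay like $2^{-r/(cR)}$. The rate is the same for all cumulants, which gives a unique vacuum and a mass gap.
\end{proof}

\section{Neuron Densities from Connected Correlators}\label{sec:neurons}

We now turn the probe model into a network. There are three steps:
\begin{itemize}
\item \textbf{A Signed Density.} Section \ref{sec:signed} writes the cumulant generating functional of $A$ as an integral over families of paths, weighted by connected correlators $\kappa_n$.
\item \textbf{The Cycle Bound.} Section \ref{sec:cycle} bounds $|\kappa_n|$ pointwise by free one-loop diagrams.
\item \textbf{The Network.} Section \ref{sec:network} adds the corresponding free field and proves parts (i) and (ii) of Theorem \ref{thm:main}.
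\end{itemize}

\subsection{A Signed Density on Families of Paths}\label{sec:signed}

At $a=0$, the fields $\xi$ and $\psi$ both have covariance $C_+=\frac12(C_9+C_{11})$, and their cross-covariance is $C_-=C_9C_{11}$. For a real compactly supported test function with $|J|\le1$, let
\[
G_J=(-\nabla^2+10-a^2C_+-J)^{-1}.
\]
Then $G=G_0$ is the covariance of $\chi$ under $\bE_0$. It is also the Green function of a Brownian motion that jumps with kernel $a^2C_+$ and is killed at the rate $10-a^2\int C_+\ge9$. Let $\mathsf P_{xy}$ be the positive measure on its paths $\omega$ from $x$ to $y$, integrated over the duration $|\omega|$. Let $\ell_\omega(J)=\int_0^{|\omega|}J(\omega_t)\,dt$ be the occupation measure. The Feynman-Kac formula reads
\begin{equation}\label{eq:FK}
G_J(x,y)=\int e^{\ell_\omega(J)}\,d\mathsf P_{xy}(\omega).
\end{equation}
The loop measure $d\nu_0=\frac1{2|\omega|}\int d^2x\,d\mathsf P_{xx}$ has moments $\int\ell(J)^nd\nu_0=\frac12(n-1)!\,\Tr(GJ)^n$ for $n\ge2$. This gives the standard identity \cite{LeJan}
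\begin{equation}\label{eq:loop}
L(J):=\log\bE_0\,e^{A(J)}=\sum_{n\ge2}\frac{\Tr(GJ)^n}{2n}=\int\big(e^{\ell(J)}-1-\ell(J)\big)\,d\nu_0 .
\end{equation}

Weighting $\bE_0$ by $e^{A(J)}$ gives another Gaussian measure. By block inversion, the covariance of $\psi$ in it is $C_++a^2C_-G_JC_-$. Since $V$ involves only $\sigma$ and $\psi$, we may compute the expectation of $e^{-V}$ by starting from the model at $a=0$ and adding to its covariance
\begin{equation}\label{eq:BJ}
a^2\int d^2x\,d^2y\ G_J(x,y)\,u_x\otimes u_y,\qquad u_x=C_-(\,\cdot-x)\ \text{ along }\psi .
\end{equation}
The Fourier transform of $C_-$ falls like $|p|^{-4}$, and
\begin{equation}\label{eq:legs}
\|\theta_\Delta u_x\|_{H^1}\le c\,e^{-|x-\Delta|}.
\end{equation}
This regularity is the reason for placing $\xi$ between $\chi$ and $\psi$. Since $\int G_J(x,y)\,d^2y\le\frac18$, the kernel \eqref{eq:BJ} consists of odd lines with row sums at most $ca^2$. We take $a$ so small that this is less than $\delta/4$.

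Apply Lemma \ref{lem:conv} to the model at $a=0$, with $f_\Delta=e^{-V_\Delta}-1$ and $\zeta=0$. Add $\sum_iz_i(u_{x_i}\otimes u_{y_i}+u_{y_i}\otimes u_{x_i})$ to the background, and define the connected correlators
\begin{equation}\label{eq:kappa}
\kappa_n(x_1,y_1,\dots,x_n,y_n)=\partial_{z_1}\cdots\partial_{z_n}W\big|_{z=0}.
\end{equation}
They are real, and they do not depend on $a$ or $J$. The Taylor series of $W$ in the direction \eqref{eq:BJ} converges, by Lemma \ref{lem:conv}. Subtracting its value at $J=0$, we obtain
\begin{equation}\label{eq:signed}
\log\bE\,e^{A(J)}=L(J)+\sum_{n\ge1}\frac{a^{2n}}{2^nn!}\int\kappa_n\Big[\prod_{i=1}^nG_J(x_i,y_i)-\prod_{i=1}^nG(x_i,y_i)\Big].
\end{equation}
By \eqref{eq:FK}, the bracket is the integral of $e^{\ell(J)}-1$ over families of $n$ paths, where $\ell=\sum_i\ell_{\omega_i}$. Up to a linear term this has the form \eqref{eq:LK}, except that $\kappa_n$ may be negative.

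\subsection{The Cycle Bound}\label{sec:cycle}

A pairing of the labels $x_1,y_1,\dots,x_n,y_n$ is \emph{cyclic} if, together with the pairs $\{x_i,y_i\}$, it forms a single cycle. There are $2^{n-1}(n-1)!$ cyclic pairings. For an even kernel $\Gamma$, put
\[
\Cyc_n[\Gamma]=\sum_{\pi\text{ cyclic}}\ \prod_{\{w,w'\}\in\pi}\Gamma(w-w').
\]
This is the joint cumulant of the products $O(x_i)O(y_i)$ for a Gaussian field $O$ of covariance $\Gamma$.

\begin{lemma}[Cycle bound]\label{lem:cycle}
There are $M<\infty$ and $0<\mu<\frac12$, depending only on $R$, such that with $\Gamma=MC_{\mu^2}$,
\[
|\kappa_n|\le\Cyc_n[\Gamma]
\]
at all points, for all $n\ge1$, all $\eta$, and all $0\le g\le\lambda\le\lambda_0$. As $\eta\to1$, $\kappa_n$ converges pointwise to a Euclidean invariant function.
\end{lemma}

\begin{proof}
First replace the $n$ perturbations in \eqref{eq:kappa} by $n$ odd lines, which we call test lines, with ends $\Delta_i,\Delta_i'$. Call the resulting derivative $\kappa$. Let $n_\Delta$ be the number of test ends at $\Delta$. Let $\mathcal L$ be the least total length of a cyclic pairing of the $2n$ ends.

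\emph{Step 1: factorials.} Let $|z_i|\le\frac\delta2(n_{\Delta_i}n_{\Delta_i'})^{-1/2}$. The matrix $\beta$ of the test lines then satisfies
\[
\sum_{\Delta'}\beta(\Delta,\Delta')\sqrt{n_{\Delta'}}\le\tfrac\delta2\sqrt{n_\Delta}.
\]
By the Schur test its operator norm is at most $\delta/2$. The data therefore remain admissible under \eqref{eq:tau}. Only sets $U$ that meet $\Delta_1^+$ contribute to $\kappa$, so Cauchy's estimate gives
\begin{equation}\label{eq:step1}
|\kappa(\tau)|\le9\,(2/\delta)^n\prod_\Delta n_\Delta^{n_\Delta/2},\qquad|\tau|\le2 .
\end{equation}

\emph{Step 2: decay.} Take a graph that contributes to $\kappa(\tau)$ at order $k$, and double each of its even lines. Every vertex now has even degree. Replace each vertex $X$ by its own copy of a spanning tree of $X^+$ with edges of length at most $R$, and attach each leg at its end. Since the number of legs is even, we can use each edge of the tree once or twice in such a way that all degrees are even. This is done by working inward from the leaves.

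The resulting multigraph is connected, so it has an Euler circuit, which uses each test line once. The arcs between consecutive test lines define a cyclic pairing. Since $|X^+|\le9|X|$, \eqref{eq:length} bounds their total length by $18Rk$. Hence $k\ge\mathcal L/(18R)$. By the Schwarz lemma,
\begin{equation}\label{eq:step2}
|\kappa|\le9\,(2/\delta)^n\,e^{-\mu_1\mathcal L}\prod_\Delta n_\Delta^{n_\Delta/2},\qquad\mu_1=\frac{\log2}{18R}.
\end{equation}

\emph{Step 3: there are many short cyclic pairings.} Let $\pi$ be a cyclic pairing of length $\mathcal L$, and regard its pairs as the edges of a multigraph on the cells. Every finite multigraph has an orientation in which the in-degree and out-degree differ by at most one at each vertex. We may therefore choose one of the two cells of each pair as its \emph{anchor}, so that $\Delta$ anchors $k_\Delta\ge(n_\Delta-1)/2$ pairs.

Orient the test lines along the cycle defined by $\pi$, and move each of their ends to the anchor of its pair. This gives a connected directed multigraph in which the anchor $\Delta$ has in-degree and out-degree $k_\Delta$. By the BEST theorem \cite{BEST}, it has at least $\prod(k_\Delta-1)!$ Euler circuits, the product running over anchors.

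Each circuit defines a cyclic pairing, by pairing the head of each test line with the tail of the next. Different circuits give different pairings. Paired ends have the same anchor, so each of these pairings has length at most the sum of the distances from the ends to their anchors. That sum is $\mathcal L$. Stirling's formula and $\sum n_\Delta=2n$ now give
\[
\Cyc_n[e^{-\mu_1|\cdot|}]\ \ge\ e^{-\mu_1\mathcal L}\prod(k_\Delta-1)!\ \ge\ c^{-n}e^{-\mu_1\mathcal L}\prod_\Delta n_\Delta^{n_\Delta/2}.
\]
Together with \eqref{eq:step2}, this shows that $|\kappa|\le\Cyc_n[c_Re^{-\mu_1|\cdot|}]$, evaluated at the test ends.

\emph{Step 4: summing over cells.} Write $u_x=\sum_\Delta\theta_\Delta u_x$ in \eqref{eq:kappa} and use \eqref{eq:legs}. In each cyclic pairing the sums over cells factorize over the pairs. Each pair gives
\[
c_R\sum_{\Delta,\Delta'}e^{-|w-\Delta|}\,e^{-\mu_1|\Delta-\Delta'|}\,e^{-|\Delta'-w'|}\le c_R\,e^{-\mu_1|w-w'|/2}\le MC_{\mu^2}(w-w'),
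\]
with $\mu=\mu_1/4$ and $M$ large. This proves the bound.

Each term of the sum over cells converges as $\eta\to1$, by Lemma \ref{lem:conv}, and the sum is dominated. The limit does not depend on the sequence of cutoffs. Since \eqref{eq:kappa} is a derivative of the logarithm of a Gaussian expectation, it does not depend on the tiling either. The limit is therefore Euclidean invariant.
\end{proof}

\subsection{The Network}\label{sec:network}

We now fix $a>0$, small enough for Section \ref{sec:signed} and such that $a^2\int(C_++\Gamma)\le1$. Let $G_1$ denote $G_J$ for the constant $J=1$. We have $G_J\le G_1$ and $|G_J-G|\le G_1|J|G_1$ pointwise. Also $\int G_1\le\frac18$, and $G_1*G_1*\Gamma$ is bounded. Telescoping the difference of products gives
\begin{equation}\label{eq:dom}
\frac{a^{2n}}{2^nn!}\int\Cyc_n[\Gamma]\,\Big|\prod G_J-\prod G\Big|\le c_R\,8^{-n}\,\|J\|_{L^1}.
\end{equation}
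By Lemma \ref{lem:cycle} and dominated convergence, \eqref{eq:signed} holds in infinite volume.

Next we introduce a free \emph{spectator}. Take an independent copy $(\tilde\chi,\tilde\xi,\tilde\psi)$ of the odd sector of \eqref{eq:S0}. Add a field $\upsilon$ of mass $\mu$ and a term $-a\sqrt M\int\tilde\chi\upsilon$ to its action. The covariance of $\tilde\chi$ is then
\[
\tilde G=(G^{-1}-a^2\Gamma)^{-1}.
\]
The mass matrix is positive by our choice of $a$. By eigenvalue interlacing, one of the four masses is at most $\mu<\frac12$ and the other three exceed $2$.

Let $\tilde A=\frac12\wick{\tilde\chi^2}$, Wick ordered with respect to $G$. This differs from ordering with respect to $\tilde G$ by a finite constant. Then
\begin{equation}\label{eq:spect}
\log\bE\,e^{\tilde A(J)}=L(J)+\sum_{n\ge1}\frac{a^{2n}}{2^nn!}\int\Cyc_n[\Gamma]\Big[\prod G_J-\prod G\Big].
\end{equation}
Indeed, both sides vanish at $J=0$, and the derivative of each with respect to $J(x)$ is $\frac12\big[\sum_{n\ge0}G_J(a^2\Gamma G_J)^n-G\big](x,x)$.

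The field of Theorem \ref{thm:main} is
\begin{equation}
\Phi=A+\tilde A=\tfrac12\wick{\chi^2}+\tfrac12\wick{\tilde\chi^2}.
\end{equation}
Adding \eqref{eq:signed} and \eqref{eq:spect} gives
\begin{equation}\label{eq:final}
\log\bE\,e^{\Phi(J)}=2\int\big(e^{\ell(J)}-1-\ell(J)\big)d\nu_0+\sum_{n\ge1}\int\big(e^{\ell(J)}-1\big)d\nu_n,
\end{equation}
where
\begin{equation}\label{eq:nu}
d\nu_n=\frac{a^{2n}}{2^nn!}\,\big(\Cyc_n[\Gamma]+\kappa_n\big)\prod_{i=1}^nd^2x_i\,d^2y_i\,d\mathsf P_{x_iy_i}(\omega_i).
\end{equation}
By Lemma \ref{lem:cycle}, \emph{every $\nu_n$ is a positive measure}. Thus $\nu=2\nu_0+\sum_{n\geq 1}\nu_n$ is a density of neurons.

\begin{proof}[Proof of Theorem \ref{thm:main} (i) and (ii)]
Part (ii) holds for $A$ by Proposition \ref{prop:os}, and for $\tilde A$ because it is the Wick square of a massive free field. All the properties involved are preserved by independent sums.

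By \eqref{eq:loop} and \eqref{eq:dom}, the integrals $\int\ell(|J|)^2d\nu$ and $\sum_{n\geq1}\int\ell(|J|)\,d\nu_n$ are finite and continuous on Schwartz space. Take a Poisson process of intensity $\nu/N$ and add up its occupation measures, subtracting the mean of the loop part. By Minlos' theorem this defines a Euclidean invariant random tempered distribution. Its cumulant generating functional is $1/N$ times \eqref{eq:final}. Laplace transforms near zero determine laws, so the sum of $N$ independent copies has the law of $\Phi$. Multiplying each copy by $\sqrt N$ gives \eqref{eq:net}.

For the second statement, let $\nu^{(k)}$ be the restriction of $\nu$ to families of at most $k$ paths that stay in the ball of radius $k$ and have total duration in $[1/k,k]$. Its mass $M_k$ is finite. Replace the time integrals in $\ell$ by Riemann sums, and each point mass by a narrow Gaussian. Call the result $\ell'$. By dominated convergence, we can arrange that the bounded-Lipschitz distance between $\ell$ and $\ell'$ has $\nu^{(k)}$-integral at most $1/k$.

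Let $k=k(N)\to\infty$ so slowly that $M_k^2/N\to0$. Let $h_i=\sqrt N\ell'$ with the family drawn from $\nu^{(k)}/N$, and let $h_i=0$ with the remaining probability. The logarithm of the characteristic functional of $\phi_N-\bE\phi_N$ is
\[
\int\big(e^{i\ell'(J)}-1-i\ell'(J)\big)\,d\nu^{(k)}+O(M_k^2/N).
\]
This converges to that of $\Phi-\bE\Phi$.
\end{proof}

Formula \eqref{eq:nu} also describes how the interaction enters. Start from the neurons of two independent spectators, which form a free theory. Keep all the loops, and keep each family of $n$ paths independently with probability
\begin{equation}\label{eq:thin}
\frac12\Big(1+\frac{\kappa_n}{\Cyc_n[\Gamma]}\Big).
\end{equation}
The surviving neurons add up to $\Phi$.

\section{Particles and Scattering}\label{sec:scatter}

The example of the introduction shows that a non-Gaussian field need not scatter. To prove that $\Phi$ does, we proceed as follows:
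\begin{itemize}
\item \textbf{The Mass Shell.} Section \ref{sec:shell} shows that $\sigma$ and $A$ create the same particle.
\item \textbf{Amplitudes.} Section \ref{sec:amp} compares its scattering with that of $\lambda P(\phi)_2$.
\item \textbf{Scattering States of the Network.} Section \ref{sec:weak} shows that $\Phi$ alone generates these states.
\end{itemize}

\subsection{The Mass Shell}\label{sec:shell}

For $I,I'\in\{\sigma,A\}$, let $\rho_{II'}$ be the K\"all\'en-Lehmann measure, in the squared mass, of the connected two-point function of $I$ and $I'$.

\begin{proposition}\label{prop:shell}
If $\lambda_0$ is small enough, there are $m\in(\frac34,\frac54)$ and real numbers $r_\sigma>0$ and $r_A$, all continuous in $g\in[0,\lambda]$, such that
\[
\rho_{II'}=r_Ir_{I'}\,\delta_{m^2}\quad\text{on }\big[0,\tfrac{25}{16}\big).
\]
For fixed $\lambda$, we have $r_A\ne0$ for all sufficiently small $g>0$.
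\end{proposition}

\begin{proof}
\emph{Step 1: the irreducible kernel.} Use the data \eqref{eq:f} and the background lines. Let $T$ be the Hessian of $W$ in $(\alpha_\sigma,\alpha_A,\zeta)$ at zero, with entries indexed by $\sigma,A,\zeta$. The entries without an index $\zeta$ are the connected two-point functions. Write $T(\Delta,\Delta')$ for the restriction to directions located at $\Delta$ and $\Delta'$. Here a direction located at $\Delta$ is a source supported in $\Delta$, with the sup norm, or a shift supported in $\Delta^+$, with the $H^1$ norm.

Let $B$ be the $\sigma\sigma$ entry of $\Clo$, used to contract two $\zeta$ indices, and set
\[
\Pi=T-TBT+TBTBT-\cdots .
\]
By Lemma \ref{lem:conv} and Cauchy's estimate, $T$ is bounded when one argument is located at a cell and the other is bounded uniformly over all cells. For $T_{\zeta\zeta}$ the bound does not depend on $R$. Since $B$ has row sums at most $\delta$, the series converges. The same is true after the deformation in Step 2.

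We have $T=\Pi+\Pi B\Pi+\cdots$. The graphs of $T$ have two marked insertions. Cutting them at the even lines that separate the marks shows that $\Pi$ is the sum of the graphs with no such line.

\emph{Step 2: decay of $\Pi$.} Let $|e|_0$ be the separation in time of the ends of $e$. For $|\tau|\le e^{3/4}$, multiply $f$ by $\tau^{4R+4}$, each even line by $\tau^{|e|_0}$, and each odd line by $\tau^{2|e|_0}$. By \eqref{eq:bg} and the bound following \eqref{eq:f}, the data stay admissible.

Take a graph of $\Pi(\Delta,\Delta')$. There are $|\Delta_0-\Delta'_0|$ cuts at half-integer times between the two cells, where $\Delta_0$ denotes the time coordinate. Call a cut clear if no cell of any vertex is centered within $R+1$ of it. Each such cell spoils at most $2R+2$ cuts and carries $\tau^{4R+4}$.

At a clear cut, each vertex lies on one side together with its legs and marks. The graph is connected, so some line crosses the cut. A single even line would separate the marks. The cut is therefore crossed by an odd line or by two even lines, and in either case contributes $\tau^2$. It follows that the graph has order at least $2|\Delta_0-\Delta_0'|$. The Schwarz lemma, and the same argument in the space direction, give
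\begin{equation}\label{eq:Pi}
\|\Pi(\Delta,\Delta')\|\le c_R\,e^{-\frac32|\Delta-\Delta'|}.
\end{equation}
For $\Pi_{\zeta\zeta}$ the constant does not depend on $R$. The series $\Pi+\Pi B\Pi+\cdots$ then shows that $T$ decays exponentially, uniformly in $\eta$. These relations thus pass to the limit $\eta\to1$, where $T$ and $\Pi$ are Euclidean invariant.

The bound \eqref{eq:Pi} holds for all $v$ in the ball specified after \eqref{eq:f}. Hence $\Pi$ is an analytic function of $v$ in the weighted norm \eqref{eq:Pi}. In that norm it is smooth in $g$, and differs by at most $c_R\lambda$ from its value at $v=0$. At $v=0$ the only dependence of $W$ on $\zeta$ is the term $\int\alpha_\sigma\zeta$. So $\Pi_{\zeta\zeta}=0$ there, and $\Pi_{\sigma\zeta}$ is the identity.

\emph{Step 3: the pole.} Take Fourier transforms at momentum $(p,0)$. By \eqref{eq:Pi}, the entries of $\hat\Pi$ are analytic for $|\mathrm{Im}\,p|<\frac32$. They are even in $p$, real for real $p$, and symmetric in their indices. The function $Q(p)=(p^2+1)\hat B(p)$ is entire and equals $1$ at $p^2=-1$, because $\Csh$ has compact support. Summing the geometric series,
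\begin{equation}\label{eq:pole}
\hat T_{II'}=\hat\Pi_{II'}+\hat\Pi_{I\zeta}\,D\,\hat\Pi_{\zeta I'},\qquad D=\frac{Q}{p^2+1-\hat\Pi_{\zeta\zeta}Q}.
\end{equation}
On the disc $|p^2|\le\frac{25}{16}$, both $\hat\Pi_{\zeta\zeta}$ and $\hat\Pi_{\sigma\zeta}-1$ are at most $c_R\lambda$. By Rouch\'e's theorem, for small $\lambda$ the function $D$ has exactly one pole in the disc, at $p^2=-m^2$. The pole is simple, real, close to $-1$ and continuous in $g$, and its residue $z$ is close to $1$.

On the other hand, $\hat T_{II'}$ equals $\int d\rho_{II'}(s)/(p^2+s)$ up to polynomial subtractions. Stieltjes inversion gives the stated form of $\rho_{II'}$, with $r_I=\sqrt z\,\hat\Pi_{I\zeta}(im)$. In particular $r_\sigma$ is close to $1$.

\emph{Step 4: the probe creates the particle.} At $g=0$ the odd fields are independent of $\sigma$. Hence $T_{A\sigma}$, $T_{A\zeta}$, $\Pi_{A\sigma}$ and $\Pi_{A\zeta}$ vanish there. Only the term $\sigma\psi^2$ of $V$ contributes to the first derivative of $T_{A\sigma}$ in $g$, and Wick's theorem gives
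\[
\partial_gT_{A\sigma}\big|_{g=0}=-(C_{\chi\psi})^2*T_{\sigma\sigma}.
\]
Here $C_{\chi\psi}=a\,G*C_->0$ is the free cross-covariance, and the square is pointwise. Let $m_0$ be the mass at $g=0$. The Fourier transform of the right side has a pole at $p^2=-m_0^2$, with residue
\[
-r_\sigma^2\int d^2x\ C_{\chi\psi}(x)^2\cosh(m_0x^0)\ne0 .
\]
By \eqref{eq:pole}, the transform of the left side is $\partial_g\hat\Pi_{A\sigma}+\partial_g\hat\Pi_{A\zeta}\,D\,\hat\Pi_{\zeta\sigma}$. Its first term has no pole. Therefore $\partial_g\hat\Pi_{A\zeta}(im_0)\ne0$, and $r_A/g$ has a nonzero limit as $g\to0$.
\end{proof}

\subsection{Amplitudes}\label{sec:amp}

Let $(\mathcal H,\Omega)$ be the Hilbert space and vacuum reconstructed from $(\sigma,A)$, and write $E_m(q)=\sqrt{q^2+m^2}$. A family of wave packets with disjoint velocities is a family $F=(F_1,\dots,F_n)$ of smooth functions with compact supports in
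\[
\big\{p^0>0,\ \tfrac9{16}<(p^0)^2-(p^1)^2<\tfrac{25}{16}\big\},
\]
such that the supports have disjoint projections to the $p^1$ axis. For a Wightman field $O$, let $\hat O(p)$ be its component that transfers energy-momentum $p$, and put
\[
O_j(t)=\int d^2p\ F_j(p)\,e^{it(p^0-E_m(p^1))}\,\hat O(p).
\]
By Proposition \ref{prop:shell}, $\sigma_j(t)\Omega$ is a one-particle vector independent of $t$, and $A_j(t)\Omega=(r_A/r_\sigma)\,\sigma_j(t)\Omega$. We use three published results.
\begin{itemize}
\item \textbf{Haag-Ruelle theory} \cite{Ruelle,Hepp}. In a Wightman theory with a mass gap, suppose that operators of this form, with disjoint velocities, create one-particle vectors from the vacuum. Then their product applied to $\Omega$ converges strongly as $t\to\pm\infty$. The limits depend only on the one-particle vectors, and have Fock scalar products. The time derivative of the approximant is $O(|t|^{-2})$, with a constant controlled by finitely many Schwartz seminorm bounds on the Wightman functions.
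\item \textbf{Reconstruction} \cite{OS}. The reconstruction theorem bounds each Wightman function by a Schwartz seminorm. The bound in its proof depends only on the constants in the growth condition.
\item \textbf{Scattering in $\phi^4_2$} \cite{OSe,EEF}. For sufficiently small $\lambda>0$, the $S$-matrix of $\lambda\phi^4_2$ is not the identity.
\end{itemize}

Choose $g_0\leq\lambda$ so that $r_A\ne0$ for $0<g<g_0$. The first result gives states
\begin{equation}\label{eq:HR}
\Psi_g^\pm(F)=\lim_{t\to\pm\infty}r_\sigma^{-n}\,\sigma_1(t)\cdots\sigma_n(t)\Omega=\lim_{t\to\pm\infty}r_A^{-n}\,A_1(t)\cdots A_n(t)\Omega .
\end{equation}
The first expression also makes sense at $g=0$, where it defines the scattering states of $\lambda P(\phi)_2$.

By the second result and Proposition \ref{prop:os}, the Wightman functions of $\sigma$ form an equicontinuous family for $g\in[0,\lambda]$. Any limit point as $g\to0$ obeys the spectrum condition, and its Laplace transform is the Schwinger function at $g=0$. The Wightman functions therefore converge to those at $g=0$. Since $m$ and $r_\sigma$ are continuous, scalar products of the approximants at fixed $t$ converge as well. The first limit in \eqref{eq:HR} is uniform in $g$, so
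\begin{equation}\label{eq:amp}
\lim_{g\to0}\,\langle\Psi_g^+(F'),\Psi_g^-(F)\rangle=\langle\Psi_0^+(F'),\Psi_0^-(F)\rangle
\end{equation}
for all families $F,F'$. The norms converge in the same way.

Now let $P(\phi)=\phi^4$, with $\lambda_0$ small enough for the third result. Wave packets with disjoint velocities are total in Fock space, so $\Psi_0^+(F)\ne\Psi_0^-(F)$ for some $F$. After decreasing $g_0$, \eqref{eq:amp} gives $\Psi_g^+(F)\ne\Psi_g^-(F)$ for all $0<g<g_0$.

\subsection{Scattering States of the Network}\label{sec:weak}

Let $(\tilde{\mathcal H},\tilde\Omega)$ be the Fock space and vacuum of the spectator. The Wightman field of the network is $\Phi=A\otimes1+1\otimes\tilde A$. Its Hilbert space $\mathcal H_\Phi$ is the closed subspace that it generates from $\Omega\otimes\tilde\Omega$. Pairs of light spectator particles have a continuous spectrum that covers the mass $m$, which is why we use weak limits.

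\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
We claim that for every nonempty $S\subset\{1,\dots,n\}$, the vector $\prod_{j\in S}\tilde A_j(t)\tilde\Omega$ is bounded and tends weakly to zero as $t\to\pm\infty$.

By Wick's theorem it is a finite sum of terms, each with some internal lines and some outgoing lines. Let $q$ list the spatial momenta of all the lines of a term. The wave function of that term is the integral of $w(q)e^{it\Theta(q)}$ over the internal momenta, where
\[
\Theta(q)=\sum_{l\text{ outgoing}}E_{m_l}(q_l)-\sum_{j\in S}E_m\big(p_j^1(q)\big).
\]
Here $m_l$ is the mass of line $l$, and $p_j$ is the net momentum created by $\tilde A_j$. The function $w$ is a product of the $F_j(p_j)$ and of inverse powers of energies, so it is bounded. Its support is compact, because each operator transfers a bounded energy. This proves that the vector is bounded.

The total energy is positive, so a nonzero term has an outgoing line $l$. Setting all other momenta to zero leaves $\Theta=E_{m_l}(q_l)-E_m(q_l)+\text{const}$. No spectator mass lies in $(\frac34,\frac54)$, so $\Theta$ is a non-constant real analytic function. It therefore maps absolutely continuous measures to absolutely continuous measures. The Riemann-Lebesgue lemma proves the claim.

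Now expand
\[
\Phi_1(t)\cdots\Phi_n(t)\,\Omega\otimes\tilde\Omega=\sum_S\ \prod_{j\notin S}A_j(t)\Omega\ \otimes\ \prod_{j\in S}\tilde A_j(t)\tilde\Omega .
\]
The first factors converge strongly by \eqref{eq:HR}. By the claim, only $S=\emptyset$ survives in the weak limit, so
\begin{equation}
r_A^{-n}\,\Phi_1(t)\cdots\Phi_n(t)\,\Omega\otimes\tilde\Omega\ \rightharpoonup\ \Psi_g^\pm(F)\otimes\tilde\Omega,\qquad t\to\pm\infty .
\end{equation}
A closed subspace is weakly closed, so these states belong to $\mathcal H_\Phi$. The case $n=1$ gives a particle of mass $m_g=m$. The scalar products, the convergence of the amplitudes, and $S\ne1$ for $P(\phi)=\phi^4$ were established in Section \ref{sec:amp}.
\end{proof}

\section{Conclusions}

We have constructed two-dimensional networks of independent neurons that define quantum field theories with non-trivial scattering. In Section \ref{sec:model} we attached a probe field to a weakly coupled $P(\phi)_2$ theory. In Section \ref{sec:neurons} we expressed the square of the probe through a signed density on families of paths, and made that density positive by adding a free field. In Section \ref{sec:scatter} we recovered the $P(\phi)_2$ amplitudes from the network, to any desired accuracy. Independence of the neurons thus fixes the signs of Euclidean cumulants, but it does not prevent scattering.

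Several questions remain. We do not know whether the $\phi^4_2$ $S$-matrix can be obtained exactly, or whether the lightest particle of an infinitely divisible theory can scatter. In three dimensions the Wick square of a free field still exists as a random distribution, but the estimate \eqref{eq:nelson} is not available. Finally, \eqref{eq:thin} produces exact samples by independent deletions, with no Markov chain. We have not bounded the cost of evaluating the deletion probabilities.

\appendix
\section{Convergence of the Graph Expansion}\label{app}

We prove Lemma \ref{lem:conv}.

\paragraph{Polymers.} Expand the exponential in \eqref{eq:Z}. A leg with end $\Delta$ gives zero unless $\Delta\in Y^+$, and in that case it acts on exactly one $R$-component of $Y$. Grouping together the components that are joined by lines gives
\begin{equation}\label{eq:poly}
Z=\sum_{\{Y_1,\dots,Y_s\}}\ \prod_iw(Y_i).
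\end{equation}
The sum is over families of nonempty sets at mutual distance greater than $R$. The activity $w(Y)$ is the sum of those terms of $\exp(\sum b_e\partial_{u_e}\partial_{v_e})K(Y,\zeta)$ whose lines connect all the $R$-components of $Y$. The estimates below show that these sums converge absolutely.

\paragraph{One component.} Let $k$ legs $u_1,\dots,u_k$ act on an $R$-component $X$. Sort them into classes by their end and their parity, and let $k_\iota$ be the size of class $\iota$. We may replace $\zeta$ by $\sum_{\Delta\in X^+}\theta_\Delta\zeta$, whose squared norm is at most $c|X|$. If $|z_i|=k_\iota^{-1/2}$ for the legs of class $\iota$, then $\|\sum z_iu_i\|_{H^1}^2\le ck$, because the sets $\Delta^+$ have bounded overlap. Cauchy's estimate and \eqref{eq:K} give
\begin{equation}\label{eq:A2}
|\partial_{u_1}\cdots\partial_{u_k}K(X,\zeta)|\le(c\varepsilon)^{|X|}\,c^k\prod_\iota k_\iota^{k_\iota/2}.
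\end{equation}
The left side vanishes unless the number of odd legs is even.

The factor $k_\iota^{k_\iota/2}$ is at most $c^{k_\iota}$ times the number of maximal matchings of class $\iota$. Such matchings leave at most one odd leg per cell unmatched, and an even number in total. Pair these leftover legs in order along a tour of a spanning tree of $X^+$. The new pairs have total length at most $18R|X|$.

Put $\Lambda(\Delta,\Delta')=e^{-|\Delta-\Delta'|/R}$. After changing $c$, the product in \eqref{eq:A2} may therefore be replaced by $\sum_\pi\prod_{\text{pairs of }\pi}\Lambda$. Here $\pi$ runs over the matchings that pair legs of equal parity and leave no odd leg unmatched.

\paragraph{Threads.} Lines and matched pairs join into chains, which we call \emph{threads}. An even thread is open or closed. \emph{An odd thread is always closed.} Give a thread the weight $\prod c|b_e|\prod\Lambda$. Let $\mathsf m(\gamma)$ be the total weight of the threads, written as ordered and oriented sequences of lines, whose set of ends is $\gamma$.

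The row sums of $\Lambda$, and hence its operator norm, are at most $cR^2$. Fix a cell and one of the $2r$ ends of a thread with $r$ lines, and sum over the threads with that end at that cell. For even threads, the row sums bound the result by $2(c\delta R^2)^r$. For odd threads the result is a diagonal entry of $(c\bod\Lambda)^r$ or of its transpose, so the operator norm gives the same bound. Since $\delta=R^{-3}$ and $|\gamma|\le2r$,
\begin{equation}\label{eq:A3}
\sum_{\gamma\ni\Delta}\mathsf m(\gamma)\,e^{|\gamma|}\le\sum_{r\ge1}8r\,(c/R)^r\le\frac12
\end{equation}
for $R$ large. By the exponential formula,
\[
|w(Y)|\le\bar w(Y):=(c\varepsilon)^{|Y|}\sum_{s\ge0}\frac1{s!}\ \sideset{}{'}\sum_{\gamma_1,\dots,\gamma_s\subset Y^+}\ \prod_i\mathsf m(\gamma_i).
\]
The prime requires that $Y^+$ be connected by the sets $\gamma_i$ together with the \emph{short pairs}, the pairs of cells at distance at most $R$.

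\paragraph{Summation.} A set $U$ equals $Y^+$ for at most $2^{|U|}$ sets $Y$, and then $|U|\le9|Y|$. The sum of $(c\varepsilon)^{|Y|}e^{|Y|}$ over these $Y$ is thus at most $\varepsilon_1^{2|U|}$, where $\varepsilon_1\to0$ as $\varepsilon\to0$.

From each configuration, select distinct sets $\gamma_i$ and at most $|U|$ short pairs that together connect $U$. By \eqref{eq:A3}, summing over the remaining threads costs at most $e^{|U|}$. Use one factor $\varepsilon_1^{|U|}$ to give each selected short pair the weight $\varepsilon_1$. Choose $\varepsilon$ so that $e^2\varepsilon_1(2R+1)^2\le\frac12$. Then \eqref{eq:A3} holds with right side $1$ when the short pairs are included among the $\gamma$.

Under this condition, the connected families of sets $\gamma$ that contain a given cell have total weight at most $e$. To see this, let $x_d$ be the supremum over cells of the weight of the families that can be explored from that cell in $d$ generations. Then $x_0=1$, and
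\[
x_{d+1}\le\sup_\Delta\,\exp\Big(\sum_{\gamma\ni\Delta}\mathsf m(\gamma)\,x_d^{|\gamma|}\Big)\le e
\]
by induction. The unused factor is $(e\varepsilon_1)^{|U|}\le e\varepsilon_1$. Hence
\[
\sum_{Y\ni\Delta}\bar w(Y)\,e^{|Y|}\le e^2\varepsilon_1\le(2R+1)^{-2}.
\]
It follows that for every finite set $Y_0$,
\[
\sum_{Y:\ \mathrm{dist}(Y,Y_0)\le R}\bar w(Y)\,e^{|Y|}\le|Y_0| .
\]

This is the Koteck\'y-Preiss condition \cite{KP,Uel}. It implies that \eqref{eq:poly} is the exponential of its cluster series. It also implies that the absolute values of the terms with a polymer within distance $R$ of $Y_0$, computed with the activities $\bar w$, sum to at most $|Y_0|$. Let $W_U$ be the sum over the clusters whose polymers have union $U$, and let $\overline W_U$ be the corresponding absolute sum with $\bar w$. Taking $Y_0=\{\Delta\}$ gives the bound of the lemma. Locality and analyticity are inherited from the activities. \qed

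\end{document}
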